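# A Short Proof of the Optimality Conditions for Chebyshev Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first- and second-order conditions of Streng and Wetterling for a locally best Chebyshev approximation of a finite set in $\mathbf R^n$ by a straight line are derived from one distance formula, without any multiplier theorem. The same formula shows that a line satisfying the first-order conditions is the unique global solution if its squared error is less than the multiplier-weighted variance of the points along the line.

*AMS classification:* Primary 65D10; Secondary 41A50, 90C30.

*Key words and phrases:* Chebyshev line, Smallest enclosing cylinder, Optimality conditions.

## 1. Introduction and Motivation

The straightness of a measured object can be judged by the thinnest cylinder that contains the measured points. The axis of this cylinder is a best approximating line in the sense of Chebyshev. Finding it is a nonconvex problem, so first-order conditions alone do not identify the local solutions.

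The main result of Streng and Wetterling [8, Theorems 1–3] is a set of necessary conditions and sufficient conditions for this problem. They treat it as a nonlinear program with two equality constraints. They apply the Fritz John theorem, eliminate three auxiliary multipliers, compute the Hessian of the Lagrangian, and then invoke two general second-order theorems of Ben-Tal [1].

We obtain the same conditions, under the same hypotheses, without these steps. When a competing line is described by its intercept and slope relative to the given one, the equality constraints disappear. The first- and second-order terms can then be read off from the theorem of Pythagoras. Beyond this, the proof uses only compactness of the unit sphere and the following separation theorem: for disjoint nonempty convex sets $A,N\subset\mathbf R^k$ there is a $\lambda\ne0$ with $\lambda^T\xi\ge\lambda^T\eta$ for all $\xi\in A$, $\eta\in N$.

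Section 2 fixes the notation and Section 3 gives the distance formula. Section 4 proves the optimality conditions, with a single argument for both necessary conditions. In Section 5 we weaken the hypothesis of the criterion in [8] for slender point sets and make its conclusion global. Section 6 treats the Lipschitz bound used in [8] for computation. Our theorems are numbered like their counterparts in [8].

The two devices of Section 4, parabolic arcs combined with separation and limits of normalized sequences, are classical. See Ben-Tal [1] and, for discrete minimax problems, Ben-Tal and Zowe [2]. Intercept and slope coordinates are standard too. The simplification lies in combining them so that the whole argument can be written out in a few lines. The global statement in Section 5 rests on weak duality with a weighted form of Pearson's least-squares problem [5]. Marrinan, Absil, and Gillis [4] use such a duality to certify minimax centers of linear subspaces. Algorithmic and algebraic aspects of enclosing cylinders are studied in [3], [6], and [7].

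## 2. Statement of the Problem

Let $x_1,\dots,x_m\in\mathbf R^n$, $m\ge1$, and let $\|\cdot\|$ be the Euclidean norm. The *Chebyshev line optimization problem* (CLOP) of [8] asks for a line $a+bt$ and a squared radius $r$:

$$
(1)\qquad
\begin{cases}
\text{minimize } r\quad\text{subject to}\\
\|(I-bb^T)(x_i-a)\|^2\le r\qquad(1\le i\le m),\\
a^Tb=0,\qquad b^Tb=1.
\end{cases}
$$

In Sections 2–5 we fix a feasible point $(r,a,b)$ and put

$$
t_i=b^T(x_i-a),\qquad y_i=x_i-a-bt_i,\qquad \mathcal J=\{i\mid \|y_i\|^2=r\}.
$$

All sums run over $\mathcal J$. A *multiplier* is a vector $\lambda\in\mathbf R^{\mathcal J}$ satisfying the first-order conditions

$$
(2)\qquad \lambda_i\ge0,\qquad \sum\lambda_i=1,\qquad \sum\lambda_iy_i=0,\qquad \sum\lambda_it_iy_i=0.
$$

We assume $\mathcal J\ne\emptyset$. This is automatic at a local minimizer, and also whenever a multiplier exists.

The cone $D$ of *critical directions* consists of the vectors $d=(0,\tilde a,\tilde b)$ with

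$$
(3)\qquad \tilde a^Tb+a^T\tilde b=0,\qquad \tilde b^Tb=0,\qquad y_i^T(\tilde a+\tilde bt_i)\ge0\quad(i\in\mathcal J).
$$

The second-order conditions concern the quadratic form

$$
(4)\qquad H_\lambda(d)=2\sum\lambda_i\left(\|\tilde a+\tilde bt_i\|^2-(\tilde b^Tx_i)^2\right),
$$

which is $d^T\nabla^2L\,d$ in formula (9) of [8].

The definition of the cone in [8] initially admits a first component $\tilde r\le0$, with the inequalities $2y_i^T(\tilde a+\tilde bt_i)\ge-\tilde r$. For a multiplier $\lambda$, the weighted sum of the left-hand sides is zero. This forces $\tilde r=0$, and equality wherever $\lambda_i>0$. So the two cones agree whenever a multiplier exists, as it does in each of Theorems 1–4.

## 3. Elimination of the Equality Constraints

Let $Z=b^\perp\times b^\perp$. Every line not orthogonal to $b$ has the form

$$
\ell(z)=\{a+u+(b+v)t\mid t\in\mathbf R\}
$$

for exactly one $z=(u,v)\in Z$. Let $\rho_i(z)$ be its squared distance from $x_i$, and let $R(z)=\max_{1\le i\le m}\rho_i(z)$. Then $R(0)=r$.

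Put $p_i=u+vt_i$. The vector from the point of $\ell(z)$ with parameter $t_i$ to $x_i$ is $y_i-p_i$, which is orthogonal to $b$. Removing its component along $b+v$ gives

$$
(5)\qquad \rho_i(z)=\|y_i-p_i\|^2-\frac{\left(v^T(y_i-p_i)\right)^2}{1+\|v\|^2}.
$$

Since $v$ and $p_i$ are linear in $z$, we have for $i\in\mathcal J$ and $z\to0$

$$
(6)\qquad \rho_i(z)=r-2g_i(z)+q_i(z)+O(\|z\|^3),
$$

with the linear and quadratic forms

$$
g_i(z)=y_i^Tp_i,\qquad q_i(z)=\|p_i\|^2-(v^Ty_i)^2.
$$

The notions of Section 2 translate as follows.

*Minimizers.* The normalized parameters of $\ell(z)$ are $b'=(b+v)/\|b+v\|$ and $a'=(I-b'b'^T)(a+u)$. Conversely, a normalized pair $(a',b')$ with $b^Tb'>0$ comes from $v=b'/(b^Tb')-b$ and $u=a'-a-(b^Ta')(b+v)$. Both maps are continuous, and $(r',a',b')$ is feasible iff $r'\ge R(z)$. Hence $(r,a,b)$ is a (strict) local minimizer for the CLOP iff $0$ is a (strict) local minimizer of $R$.

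*Multipliers.* Since $y_i\in b^\perp$, the last two equations in (2) hold iff $\sum\lambda_ig_i$ vanishes on $Z$.

*Critical directions.* The two equations in (3) are solved precisely by

$$
\tilde a=u-(a^Tv)b,\qquad \tilde b=v\qquad\left(z=(u,v)\in Z\right).
$$

Under this linear bijection, $d\in D$ iff $g_i(z)\ge0$ for all $i\in\mathcal J$. Moreover, $\|\tilde a+\tilde bt_i\|^2=\|p_i\|^2+(a^Tv)^2$ and $\tilde b^Tx_i=v^Ty_i+a^Tv$. For a multiplier we have $\sum\lambda_iy_i=0$, so (4) becomes

$$
(7)\qquad H_\lambda(d)=2\sum\lambda_iq_i(z).
$$

## 4. First- and Second-Order Optimality Conditions

**Theorem 1** (First-Order Necessary Condition). *At every local minimizer for the CLOP a multiplier exists.*

As $0\in D$, this is the case $d=0$ of the next theorem.

**Theorem 2** (Second-Order Necessary Condition). *Let $(r,a,b)$ be a local minimizer for the CLOP. For each $d\in D$ there is a multiplier $\lambda$ with $H_\lambda(d)\ge0$.*

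**Proof.** Let $z$ correspond to $d$, and take any $w\in Z$. Since $g_i(z)\ge0$, formula (6) gives, as $s\downarrow0$,

$$
\rho_i(sz+s^2w)\le r+s^2\left(q_i(z)-2g_i(w)\right)+O(s^3)\qquad(i\in\mathcal J).
$$

For $i\notin\mathcal J$ the left-hand side is less than $r$ when $s$ is small. By minimality, the numbers $q_i(z)-2g_i(w)$, $i\in\mathcal J$, are therefore not all negative.

As $w$ varies, the vectors formed by these numbers fill an affine subspace of $\mathbf R^{\mathcal J}$ that misses the open negative orthant. Let $\lambda\ne0$ separate the two sets. The function $\eta\mapsto\lambda^T\eta$ is bounded above on the orthant, so $\lambda\ge0$ and its supremum there is $0$. After scaling to $\sum\lambda_i=1$, we have

$$
\sum\lambda_iq_i(z)\ge2\sum\lambda_ig_i(w)\qquad\text{for all } w\in Z.
$$

The right-hand side is linear in $w$ and bounded above, so it vanishes identically. Thus $\lambda$ is a multiplier, and $H_\lambda(d)\ge0$ by (7). ■

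**Theorem 3** (Sufficient Condition). *Suppose that a multiplier exists at the feasible point $(r,a,b)$, and that for each $d\in D\setminus\{0\}$ some multiplier $\lambda$ satisfies $H_\lambda(d)>0$. Then $(r,a,b)$ is a strict local minimizer for the CLOP. In particular, if $D=\{0\}$, the existence of a multiplier suffices.*

**Proof.** Otherwise there are unit vectors $z_k\in Z$ and positive numbers $s_k\to0$ with $R(s_kz_k)\le r$. We may assume $z_k\to z$, where $\|z\|=1$. By (6) there is a constant $C$ with

$$
-2g_i(z_k)+s_kq_i(z_k)\le Cs_k^2\qquad(i\in\mathcal J).
$$

In the limit $g_i(z)\ge0$, so $z$ corresponds to some $d\in D\setminus\{0\}$. Now add the inequalities, weighted by any multiplier $\lambda$. The linear terms cancel and leave $\sum\lambda_iq_i(z_k)\le Cs_k$. By (7), $H_\lambda(d)\le0$ for every multiplier, contrary to the hypothesis. ■

## 5. An Analysis of Slender Point Sets

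For a multiplier $\lambda$, the mean and variance of the active points along the line are

$$
\bar t=\sum\lambda_it_i,\qquad \sigma^2=\sum\lambda_i(t_i-\bar t)^2.
$$

Theorem 4 of [8] states that $H_\lambda$ is positive on $D\setminus\{0\}$ if $\sigma^2>0$ and

$$
0<r<r_0=\left(\sqrt{\|a\|^2+\sigma^2}-\|a\|\right)^2.
$$

Since $r_0\le\sigma^2$, that statement is contained in part (i) below.

**Theorem 4.** *Let $\lambda$ be a multiplier at the feasible point $(r,a,b)$, and assume $r<\sigma^2$. Then:*

(i) *$H_\lambda(d)>0$ for all $d\in D\setminus\{0\}$.*

(ii) *Every line other than $\ell(0)=\{a+bt\mid t\in\mathbf R\}$ has distance greater than $\sqrt r$ from some $x_i$. Thus $\ell(0)$ is the unique globally best line.*

**Proof.** We have $\sum\lambda_i\|p_i\|^2=\|u+v\bar t\|^2+\sigma^2\|v\|^2$ and $(v^Ty_i)^2\le r\|v\|^2$. Hence, for $z\ne0$,

$$
(8)\qquad \sum\lambda_iq_i(z)\ge\|u+v\bar t\|^2+(\sigma^2-r)\|v\|^2>0.
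$$

By (7) this proves (i).

For (ii) we average the exact formula (5). The mixed terms drop out, because $\sum\lambda_iy_ip_i^T=0$ by (2). Using $(v^Tp_i)^2\le\|v\|^2\|p_i\|^2$, we obtain

$$
R(z)\ge\sum\lambda_i\rho_i(z)
=r+\sum\lambda_i\left(\|p_i\|^2-\frac{(v^Ty_i)^2+(v^Tp_i)^2}{1+\|v\|^2}\right)
\ge r+\frac{\sum\lambda_iq_i(z)}{1+\|v\|^2}.
$$

By (8) this exceeds $r$ for all $z\ne0$.

It remains to consider a line orthogonal to $b$. Tilting it about one of its points exhibits it as a limit of lines $\ell(z)$ with $\|v\|\to\infty$. By the last estimate and (8), its largest squared distance from the $x_i$ is at least $r+(\sigma^2-r)>r$. ■

**Example** (In $\mathbf R^2$). Take the four points $(\pm1,\pm s)$, $s>0$, with $a=0$, $b=(1,0)^T$, and $r=s^2$. Equal weights form a multiplier with $\sigma^2=1$. The second coordinate axis has distance $1$ from all four points. It is as good as $\ell(0)$ when $r=\sigma^2$ and better when $r>\sigma^2$. So the bound $\sigma^2$ is sharp for (ii).

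## 6. The Lipschitz Constant

For a unit vector $b$, let $F(b)$ be the minimum of $\max_i\operatorname{dist}(x_i,\ell)$ over all lines $\ell$ with direction $b$. The global search in [8] depends on a Lipschitz bound for $F$. Its authors motivate the bound by a rotation and then establish it by a calculation with projections. Their rotation already yields a proof.

**Theorem 5.** *For all unit vectors $b_1,b_2$,*

$$
|F(b_1)-F(b_2)|\le\|b_1-b_2\|\max_i\|x_i\|.
$$

**Proof.** The case $b_1=\pm b_2$ is trivial. Otherwise let $U$ be the rotation in the plane spanned by $b_1,b_2$ that takes $b_2$ to $b_1$, extended by the identity on the orthogonal complement. It moves every unit vector of that plane by $\|b_1-b_2\|$, so $\|Ux-x\|\le\|b_1-b_2\|\,\|x\|$ for all $x$.

If $\ell$ is a best line with direction $b_2$, then $U\ell$ has direction $b_1$, and

$$
\operatorname{dist}(x_i,U\ell)\le\operatorname{dist}(Ux_i,U\ell)+\|Ux_i-x_i\|\le F(b_2)+\|b_1-b_2\|\,\|x_i\|.
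$$

Take the maximum over $i$, and then interchange $b_1$ and $b_2$. ■

## References

1. A. BEN-TAL (1980): *Second-order and related extremality conditions in nonlinear programming*. J. Optim. Theory Appl., **31**:143–165.
2. A. BEN-TAL, J. ZOWE (1982): *Necessary and sufficient optimality conditions for a class of nonsmooth minimization problems*. Math. Programming, **24**:70–91.
3. R. BRANDENBERG, T. THEOBALD (2004): *Algebraic methods for computing smallest enclosing and circumscribing cylinders of simplices*. Appl. Algebra Engrg. Comm. Comput., **14**:439–460.
4. T. MARRINAN, P.-A. ABSIL, N. GILLIS (2021): *On a minimum enclosing ball of a collection of linear subspaces*. Linear Algebra Appl., **625**:248–278.
5. K. PEARSON (1901): *On lines and planes of closest fit to systems of points in space*. Philos. Mag. (6), **2**:559–572.
6. M. PETITJEAN (2010): *About the algebraic solutions of smallest enclosing cylinders problems*. arXiv:1008.5259.
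7. E. SCHÖMER, J. SELLEN, M. TEICHMANN, C. YAP (2000): *Smallest enclosing cylinders*. Algorithmica, **27**:170–186.
8. M. STRENG, W. WETTERLING (1994): *Chebyshev approximation of a point set by a straight line*. Constr. Approx., **10**:187–196.
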